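# Universal consistency of nonparametric regressions in competing risks model with censoring driven by a covariate process

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider competing risks subject to a right censoring that depends on the observed past of a covariate process with càdlàg paths. We define a product-limit estimator whose resolution is chosen from the data. We prove that it is strongly consistent for the mean, and in $L^1$ for the regression function, of every bounded functional of the uncensored history. No regression model, smoothness or Markov property is needed. We assume a positive probability of complete follow-up and a condition on ties, which is automatic when the conditional censoring distribution is continuous or has atoms only at jumps of the recorded history. The convergence is uniform in time if the regression process is determined by the past and jumps only when the history does. The estimator is an inverse probability weighted average, and yet we show that no estimator of the weights is consistent throughout this model.

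**Keywords:** *Competing risks, time-dependent covariates, coarsening at random, product-limit estimator, universal consistency.*

**AMS Subject Classification:** *62N02; 62G08; 62G20; 60G44*

## 1 Introduction

Dependent censoring is a long-standing concern in survival and competing risks analysis (see e.g. Robins and Rotnitzky (1992), Satten et al. (2001), van der Laan and Robins (2003)). Patients leave a trial, and machines are withdrawn from service, because of what has been observed about them. The same observations predict their failure.

Let $X$ be the smallest of $m$ possibly dependent failure times, $\eta\in\{1,\dots,m\}$ its cause and $C$ a censoring time. Write $Y=\min(X,C)$, $\delta=I(X\le C)$ and $\xi=\eta\delta$. When $C$ and $(X,\eta)$ are independent given a vector $Z$, Bordes and Gneyou (2011) estimate a truncated version of the incident regression function

$$r_j(z)=\mathbb E[\psi(X)I(\eta=j)\mid Z=z],\qquad j=1,\dots,m.\tag{1.1}$$

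They weight each observed failure by the inverse of Beran's estimator of the censoring survival function. Under smoothness conditions they show that the weights converge, and they deduce the convergence of the regression estimator.

In a follow-up study the covariate is usually a process $Z(t)$, observed up to time $Y$, and censoring responds to its evolution. Then $C$ and $X$ are dependent given $Z(0)$, and this estimator is inconsistent in general. The law of the uncensored history is still identified if censoring depends only on the observed past and complete follow-up has positive probability (Robins and Rotnitzky, 1992). Our aim is to decide whether it can then be *estimated* without a model.

Estimators that converge for every distribution are known for uncensored regression (Stone, 1977), for censored data without covariates (Stute and Wang, 1993), and for bounded censored responses with time-fixed covariates (Beran (1981), Györfi et al. (2002, Chapter 26)). With time-dependent covariates, the results we know of need more structure. Malani (1995) and Murray and Tsiatis (1996) use discrete markers. Robins and Rotnitzky (1992) and Satten et al. (2001) model the censoring hazard. Rytgaard et al. (2022) treat histories generated by counting processes, under regularity and rate conditions on the nuisance functions. Robins and Ritov (1997) show that consistency cannot be uniform over all distributions, which does not settle consistency for each of them.

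The difficulty is that any estimator must pool different histories, and censoring is informative within a pool. Already for two groups, the pooled Kaplan–Meier limit need not lie between the two survival functions (Bladt et al., 2026). In continuous time this error is made at an unbounded number of steps, and it is amplified by the estimated weights. Moreover censoring need not have a hazard rate. It may occur at a visit, or when a marker reaches a threshold, and discrete approximations of a discontinuous compensator can fail to converge strongly (Dellacherie and Doléans-Dade, 1971).

In this paper we answer the question positively for bounded functionals and arbitrary càdlàg covariates in a Polish space, under the two identifying assumptions and a condition on ties (Theorem 3.2). The route through consistent weights cannot reach this result. Our weights converge when censoring is continuous, but no estimator of the weights converges in the whole model (Theorem 3.1).

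The estimator is the redistribution algorithm of Efron (1967), in the stratified form of Malani (1995) and Murray and Tsiatis (1996), or equivalently the g-formula of Robins (1986). We run it along the exit times used in pathwise stochastic integration (Karandikar, 1995). Quantized histories also appear, in discrete time and without censoring, in Backhoff et al. (2022). Lemma 3.2 and Theorem 3.1(i) are close in spirit to the theory of convergence of filtrations (Coquet et al. (2001), Mémin (2003)).

## 2 Definitions and nonparametric estimators

Let $Z$ have càdlàg paths in a complete separable metric space $(E,\rho)$, and let $0<X<\infty$. If the study ends at a fixed date, survival to that date is counted as an additional cause. The uncensored history is

$$W(t)=\big(Z(t\wedge X),\ \eta I(X\le t)\big),\qquad t\ge0 .$$

We extend $\rho$ to $E\times\{0,\dots,m\}$ by adding 1 when the second coordinates differ. Let $\mu$ be the law of $W$, carried by a Borel subset of the Skorokhod space, and let $\mathcal F_t=\sigma(W(s),s\le t)$, without completion. For a path $w$ we put $w(0^-)=w(0)$. We observe $n$ independent copies of $(Y,\xi,(Z(t))_{t\le Y})$.

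It is convenient to set $C=\infty$ when $\delta=1$. Let $G(dt|w)$ be the restriction to $[0,\infty)$ of the law of $C$ given $W=w$, and put

$$\bar G(t|w)=\mathbb P[C>t\mid W=w],\qquad \bar G(0^-|w)=1,\qquad p(w)=\mathbb P[\delta=1\mid W=w].$$

For a bounded Borel functional $\Psi$ we estimate the mean $\mu(\Psi)=\mathbb E\Psi(W)$, the regression function $r(z)=\mathbb E[\Psi(W)\mid Z(0)=z]$, and the regression process

$$M^\Psi_t=\lim_{s\downarrow t,\ s\in\mathbb Q}\mathbb E[\Psi(W)\mid\mathcal F_s],$$

which is a càdlàg martingale. For $\Psi=\psi(X)I(\eta=j)$, the function $r$ is (1.1), and $M_t^\Psi$ is its update at time $t$.

Fix a resolution $k\ge1$ and a countable Borel partition of $E$ into cells of diameter at most $1/k$. Their products with the points of $\{0,\dots,m\}$ are the cells of the state space. For a path $w$ let $\tau_0=0$ and

$$\tau_{l+1}=\inf\Big\{t>\tau_l:\ t-\tau_l\ge 1/k\ \text{ or }\sup_{\tau_l\le s\le t}\rho(w(s),w(\tau_l))\ge1/k\Big\}.$$

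The infimum is attained, so these are $(\mathcal F_t)$-stopping times. We stop at the finite index $L$ for which $\tau_L=X$. Every jump of size larger than $2/k$ occurs at some $\tau_l$.

The $l$th *letter* of $w$ consists of $\lfloor k\tau_l\rfloor$ and the cell of $w(\tau_l)$. Let $V(t,w)$ be the *word* formed by the letters with $\tau_l\le t$. There are countably many words. Those of the form $V(\infty,w)$, which end with a failure, are *complete*. The others, including the empty word, are *incomplete*. We write $u\preceq v$ if $u$ is a prefix of $v$, and $u\prec v$ if it is a proper prefix.

A path *passes through* $v$ if $v\preceq V(\infty,w)$. We denote by $I_v$ the indicator of this event, and by $\tau_v(w)$ the time of the last letter of $v$. If $s\le X(w)$ and $w'$ passes through $v=V(s,w)$, then

$$|\tau_v(w')-s|\le 2/k,\qquad \rho\big(w'(\tau_v(w')),w(s)\big)\le2/k.\tag{2.2}$$

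The word $O=V(C,W)$ is observed, and it is complete if and only if $\delta=1$. Let $\nu_n\{v\}$ and $\nu_n[v]$ be the proportions of individuals with $O_i=v$ and $O_i\succeq v$ respectively. With $0/0=0$, define the product-limit weights

$$g_n(v)=\prod_{u\prec v}\big(1-\pi_n(u)\big),\qquad \pi_n(u)=\frac{\nu_n\{u\}}{\nu_n[u]}.\tag{2.3}$$

Our estimators are

$$\hat\mu_n(\Psi)=\frac1n\sum_{i=1}^n\frac{\delta_i\Psi(W_i)}{g_n(O_i)},\qquad \hat r_n(v)=\frac{\hat\mu_n(\Psi I_v)}{\hat\mu_n(I_v)},\qquad \hat r_n(t|w)=\hat r_n(V(t,w)).\tag{2.4}$$

In other words, each individual starts with mass $1/n$. The mass of those censored at a word $u$ is shared equally among those seen to go beyond $u$, and is lost if there are none. Hence $\hat\mu_n$ has total mass at most one.

Finally, let $D_{n,k}$ be the number of distinct words among $O_1,\dots,O_n$ at resolution $k$. We compute (2.3) and (2.4) at the resolution

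$$k_n=\max\{k\le n:\ kD_{n,k}\le n\}.\tag{2.5}$$

## 3 Strong universal consistency

We use the following assumptions.

**F1.** For every $t$, the function $\bar G(t|\cdot)$ is $\mathcal F_t$-measurable.

**F2.** $p(W)>0$ a.s.

**F3.** For every bounded Borel $\Psi$, almost surely there is no $t>0$ at which $W$ is continuous while $\bar G(\cdot|W)$ and $M^\Psi$ both jump.

**F4.** On a set of full $\mu$-measure, $M_t^\Psi(w)=M_t^\Psi(w')$ whenever $w=w'$ on $[0,t]$, and $M^\Psi(w)$ jumps only where $w$ does.

Assumptions F1 and F2 are coarsening at random and positivity. No lower bound on $p$ is imposed.

Assumption F3 excludes ties that leave no trace in the record. It holds for *every* law of $W$ if $G(\cdot|W)$ has no atoms, or has atoms only at 0 and at jumps of $W$. This covers censoring decided at irregular visits on the basis of the measurement just taken, provided that $Z$ counts the visits. It also holds for *every* censoring mechanism if martingales jump only when $W$ does, as is the case for Feller processes (Kallenberg, 2002, Chapter 25). This covers censoring that may occur when a diffusion reaches a threshold.

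Assumption F4 concerns one functional $\Psi$ and is used only for uniformity in time. It holds for instance if $M^\Psi_t$ is a continuous function of $(t,Z(t))$ before failure.

By linearity we take $0\le\Psi\le1$ in the proofs, and $\varepsilon$ always lies in $(0,1)$. We recall that for an adapted, nondecreasing, right-continuous process $A$ with $A_{0^-}=0$,

$$\mathbb E[\Psi(W)A_\infty]=\mathbb E\int_{[0,\infty)}M_t^\Psi\,dA_t\tag{3.6}$$

(Dellacherie and Meyer, 1982, VI.57).

At resolution $k$, put $\nu\{v\}=\mathbb P[O=v]$ and $\nu[v]=\mathbb P[O\succeq v]$. When $\nu[v]>0$, let $\mathbb P_v$ and $\mathbb E_v$ denote conditioning on $O\succeq v$. By F2, almost every path passes only through such words. For a Borel set $B$ of paths, let $B^*$ be the set of paths passing through a word with $\mathbb P_v(B):=\mathbb P_v[W\in B]>\varepsilon$. The minimal words with this property define disjoint events $\{O\succeq v\}$, so that

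$$\int_{B^*}p\,d\mu\ \le\ \mathbb P\big[\mathbb P_v(B)>\varepsilon\text{ for some }v\preceq O\big]\ \le\ \mu(B)/\varepsilon.\tag{3.7}$$

For nonempty $v$ we have $\mathbb P[O\succeq v\mid W]=I_v\bar G(\tau_v^-|W)$. Hence F1 and optional sampling give

$$r_k(v):=\mathbb E_v\Psi(W)=\mathbb E_vM^\Psi_{\tau_v}.\tag{3.8}$$

Call a process $M$ *admissible* if it is a Borel function of $W$ with the following properties on a set of full measure: it is càdlàg, $[0,1]$-valued and constant from $X$ on, and $M_{t^-}(w)=M_{t^-}(w')$ whenever $t>0$ and $w=w'$ on $[0,t)$. The process $M^\Psi$ is admissible.

A *Lusin set* for $M$ is a compact subset $\Gamma$ of this set on which $w\mapsto(w,M(w))$ is continuous, for the Skorokhod topology of paths with values in the product space. By Lusin's theorem, every set of full measure contains Lusin sets of measure arbitrarily close to one. We first prove five lemmas.

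**Lemma 3.1** *Let $\Gamma$ be a Lusin set for $M$, let $w\in\Gamma$, and let $s_k\to t$ with $s_k\le X(w)$. Suppose that for infinitely many $k$ a path $w_k\in\Gamma$ passes through $v_k=V(s_k,w)$, and put $t_k=\tau_{v_k}(w_k)$. Then $\rho(w_k(t_k),w(s_k))\to0$. Along a subsequence, $w_k$ tends to some $w'\in\Gamma$ with $w'=w$ on $[0,t)$, and*

$$\big(w_k(t_k),M_{t_k}(w_k)\big)\ \text{ tends to }\ \big(w'(t^-),M_{t^-}(w')\big)\ \text{ or to }\ \big(w'(t),M_t(w')\big).$$

**Proof.** The first assertion and $t_k\to t$ follow from (2.2). Compactness provides $w'$. If $x_k\to x$ in the Skorokhod topology and $t_k\to t$, the distance from $x_k(t_k)$ to $\{x(t^-),x(t)\}$ tends to zero (Ethier and Kurtz, 1986, Proposition 3.6.5). This gives the alternative.

Let $s<t$ be a continuity point of $w'$. For large $k$ the path $w_k$ passes through $V(s,w)$. By (2.2) there are times tending to $s$ at which its value tends to $w(s)$. Thus $w'(s)=w(s)$, and we conclude by right-continuity. □

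**Lemma 3.2** *Assume F1–F2 and let $M$ be admissible. Put $\bar M_k(v)=\mathbb E_vM_{\tau_v}$. Let $\mathcal D$ be the event that $\delta=0$ and $C$ is not an atom of $G(\cdot|W)$. Then*

$$\mathbb E\big[|\bar M_k(O)-M_{C^-}|;\ \mathcal D\big]\to0\quad\text{as }k\to\infty .$$

**Proof.** Choose a Lusin set $\Gamma$ with $\mu(\Gamma^c)\le\varepsilon^2$ on which $M$ has at most $N$ jumps larger than $\varepsilon$, for some $N\ge1$. For $h>0$ put $J_i=[ih,(i+1)h)$. Let $B_i$ be the set of paths in $\Gamma$ for which $M$ has such a jump in $((i-1)h,(i+2)h)$. Then $\sum_i\mu(B_i)\le3N$.

Let $G^c$ be the nonatomic part of $G$. By F2 we can fix $h$ so small that

$$A=\{w:\ G^c(J_i|w)\le\varepsilon^2p(w)/N\text{ for all }i\}$$

has measure at least $1-\varepsilon$. With $i(C)=\lfloor C/h\rfloor$, inequality (3.7) gives, for every $k$,

$$\mathbb P\big[\mathcal D,\ W\in A,\ \mathbb P_O(B_{i(C)})>\varepsilon\big]\le\sum_i\int_{A\cap B_i^*}G^c(J_i|w)\,\mu(dw)\le\frac{\varepsilon^2}{N}\sum_i\frac{\mu(B_i)}\varepsilon\le3\varepsilon.\tag{3.9}$$

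Now fix $w\in\Gamma$ and $t\in J_i$ with $0<t<X(w)$. Apply Lemma 3.1 with $s_k=t$ and $w_k\in\Gamma\setminus B_i$. A jump of a Skorokhod limit is a limit of jumps, so $|M_t(w')-M_{t^-}(w')|\le\varepsilon$. Also $M_{t^-}(w')=M_{t^-}(w)$. Thus every limit point of $M_{t_k}(w_k)$ is within $\varepsilon$ of $M_{t^-}(w)$. Since the $w_k$ were arbitrary, for $v=V(t,w)$ we get

$$\limsup_k\big\{|\bar M_k(v)-M_{t^-}(w)|-\mathbb P_v(\Gamma^c)-\mathbb P_v(B_i)\big\}\le\varepsilon .$$

By (3.7), $\mathbb E\,\mathbb P_O(\Gamma^c)\le2\varepsilon$. By (3.9), $\mathbb E[\mathbb P_O(B_{i(C)});\mathcal D]\le5\varepsilon$. Fatou's lemma now bounds the upper limit of the expectation in the statement by $9\varepsilon$. □

The next lemma shows that the information carried by censoring within the pools vanishes, even when it is summed over all steps.

**Lemma 3.3** *Under F1–F3, as $k\to\infty$,*

$$\beta_k(\Psi):=\sum_{v\text{ incomplete}}\nu\{v\}\,\big|r_k(v)-\mathbb E[\Psi(W)\mid O=v]\big|\to0 .$$

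**Proof.** Write $M=M^\Psi$. Choose $\infty=a_0>a_1>\cdots$ tending to zero such that almost surely no jump of $W$ has size exactly $a_q$. Let $S_0=0$, and let $S_1,S_2,\dots$ enumerate the stopping times "$i$th jump with size in $(a_{q+1},a_q]$". Put $H_i=\mathbb E[\Psi(W)\mid\mathcal F_{S_i}]$. On $\{\delta=0\}$ define $H=H_i$ if $C=S_i$, and $H=M_{C^-}$ if $C$ is none of the $S_i$. For incomplete $v$ we claim that

$$\mathbb E[\Psi(W);O=v]=\mathbb E[H;O=v].\tag{3.10}$$

The left side is $\mathbb E[\Psi(W)\int I(V(t,W)=v)\,G(dt|W)]$. The contribution of the point $S_i$ to this integral is $\mathcal F_{S_i}$-measurable, so there $\Psi$ may be replaced by $H_i$. To the rest of the integral we apply (3.6). By F3, $M_t=M_{t^-}$ almost everywhere for this part of $G$. This proves (3.10).

Consequently $\beta_k(\Psi)\le\mathbb E[|r_k(O)-H|;\delta=0]$. The contribution of $\mathcal D$ tends to zero by (3.8) and Lemma 3.2.

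For the atoms, take a Lusin set $\Gamma$ with $\mu(\Gamma^c)\le\varepsilon^2$ on which the property in F3 holds, no jump has size $a_q$, and all the $H_i$ are continuous. Fix $w\in\Gamma$ and an atom $t$ of $G(\cdot|w)$, and let $v=V(t,w)$. We show that, at $(W,C)=(w,t)$,

$$\limsup_k\big\{|r_k(v)-H|-\mathbb P_v(\Gamma^c)\big\}\le0.\tag{3.11}$$

We use Lemma 3.1 with $s_k=t$ and arbitrary $w_k\in\Gamma$ passing through $v$.

Suppose first that $t>0$ and $w$ is continuous at $t$. In the first alternative of that lemma, $M_{t_k}(w_k)$ tends to $M_{t^-}(w')=M_{t^-}(w)$. In the second, $w'(t)=w(t)$, so $w'=w$ on $[0,t]$. Then $w'$ is continuous at $t$ and, by F1, $\bar G(\cdot|w')$ jumps at $t$. By F3, $M_t(w')=M_{t^-}(w')$, and the limit is again $M_{t^-}(w)$. With (3.8) this gives (3.11).

Suppose next that $t=S_i(w)$. We claim that for large $k$ every path through $v$ satisfies $\tau_v=S_i$. This is clear if $i=0$. Otherwise, the jump sizes of $w$ stay at a positive distance from the thresholds that define $S_i$. Two paths through $v$ have jumps at corresponding times $\tau_l\le\tau_v$ whose sizes differ by at most $4/k$, and their other jumps up to $\tau_v$ are at most $2/k$. The claim follows.

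Hence $I_v\bar G(\tau_v^-|W)$ is $\mathcal F_{S_i}$-measurable, and $r_k(v)=\mathbb E_vH_i$. Since $t=0$ or $w(t)\ne w(t^-)$, Lemma 3.1 forces $w'=w$ on $[0,t]$. Therefore $H_i(w_k)\to H_i(w')=H_i(w)$, which gives (3.11).

By (3.7), (3.11) and Fatou's lemma, the contribution of the atoms has upper limit at most $3\varepsilon$. □

We now consider the population version of the estimator. For incomplete $v$ put $\pi(v)=\nu\{v\}/\nu[v]$, which is less than 1 by F2. Define

$$g(v)=\prod_{u\prec v}(1-\pi(u)),\qquad Q[v]=\frac{\nu[v]}{g(v)},\qquad \mu_k(\Psi)=\mathbb E\frac{\delta\,\Psi(W)}{g(O)},$$

$$\alpha_k(\varepsilon)=1-\sum_{v\text{ complete},\ g(v)\ge\varepsilon}Q[v].$$

The quantity $\alpha_k$ measures the mass that is lost or carried by large weights. An *antichain* is a set of words none of which is a prefix of another.

**Lemma 3.4** *Assume F1–F2. For every antichain $\mathcal A$ of words with $\nu[v]>0$, and every $\gamma>0$,*

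$$\sum_{v\in\mathcal A}\big|\mu_k(\Psi I_v)-Q[v]\,r_k(v)\big|\le\alpha_k(\varepsilon)+\frac{\beta_k(\Psi)}\varepsilon,\tag{3.12}$$

$$\alpha_k(\varepsilon)\le2\mu(p<\gamma)+\frac{2\beta_k(I(p<\gamma))}\varepsilon+\frac2{\gamma\log(1/\varepsilon)}.\tag{3.13}$$

*Moreover $\mu_k(1)\le1$. If F3 also holds, then $\lim_{\varepsilon\to0}\limsup_k\alpha_k(\varepsilon)=0$.*

**Proof.** Consider the Markov chain that starts at the empty word and moves from an incomplete word $v$ to a one-letter extension $v'$ with probability $\nu[v']/(\nu[v]-\nu\{v\})$. It ends if it reaches a complete word. It visits $v$ with probability $Q[v]$. For complete $v$ we have $\mu_k(\Psi I_v)=Q[v]r_k(v)$, so in particular $\mu_k(1)\le1$.

For a function $f$ of words, let $f^+(v)$ be its mean after one step from $v$. Then $g^+(v)=g(v)(1-\pi(v))$ and $r_k^+(v)=\mathbb E[\Psi(W)\mid O\succ v]$. It follows that

$$r_k^+(v)-r_k(v)=\frac{\pi(v)}{1-\pi(v)}\big(r_k(v)-\mathbb E[\Psi(W)\mid O=v]\big),$$

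and hence

$$\sum_{v\text{ incomplete},\ g^+(v)\ge\varepsilon}Q[v]\,|r_k^+(v)-r_k(v)|\le\beta_k(\Psi)/\varepsilon.\tag{3.14}$$

The chain visits a word with $l+1$ letters and $g\ge\varepsilon$ with probability at most $\mathbb P[L\ge l]/\varepsilon$, which tends to zero with $1/l$. So almost surely it reaches a word that is complete or has $g^+<\varepsilon$.

After a visit to $v\in\mathcal A$, stop at the first such word $\sigma\succeq v$. The conditional mean of $r_k(\sigma)-r_k(v)$ is that of the sum of the drifts $r_k^+-r_k$ from $v$ up to $\sigma$, with $\sigma$ excluded. On the other hand, $\mu_k(\Psi I_v)/Q[v]$ is the conditional mean of $r_k$ at the final word, counted as zero if the chain never ends. This final value equals $r_k(\sigma)$ when the chain ends at a word with $g\ge\varepsilon$, an event of probability $1-\alpha_k(\varepsilon)$. Visits to distinct words of $\mathcal A$ are disjoint events, so (3.14) gives (3.12).

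To prove (3.13), put $b(v)=\mathbb P_v(p<\gamma)$ and $c(v)=\mathbb P_v[\delta=1]$. Then

$$c(v)\nu[v]=\int I_v\,p\,d\mu\ \ge\ \gamma\,(1-b(v))\,\nu[v].$$

Also $c^+=c/(1-\pi)$, so $c^+-c\ge c\log(1/(1-\pi))$. Since $0\le c\le1$, the sum of $c\log(1/(1-\pi))$ over all incomplete words visited has mean at most 1.

Stop the chain at the first word $\sigma$ that is complete, or has $b>1/2$, or has $g^+<\varepsilon$. By (3.14) applied to $I(p<\gamma)$, the mean of $b(\sigma)$ is at most $\mu(p<\gamma)+\beta_k(I(p<\gamma))/\varepsilon$. So the probability that $b(\sigma)>1/2$ is bounded by the first two terms of (3.13).

If $\sigma$ is incomplete and $b(\sigma)\le1/2$, then $c\ge\gamma/2$ at all words up to and including $\sigma$, and the sum above is at least $(\gamma/2)\log(1/\varepsilon)$. Markov's inequality bounds the probability of this case by the third term. In the remaining case $\sigma$ is complete and $g(\sigma)\ge\varepsilon$. This proves (3.13).

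For the last assertion use Lemma 3.3, and let $k\to\infty$, then $\varepsilon\to0$, then $\gamma\to0$. □

For complete $v$ put $\Psi_n\{v\}=n^{-1}\sum_i\Psi(W_i)I(O_i=v)$. The sampling error at resolution $k$ is

$$e_{n,k}=\sum_v|\nu_n\{v\}-\nu\{v\}|+\sum_{v\text{ complete}}\big|\Psi_n\{v\}-\mathbb E\Psi_n\{v\}\big| .$$

The following bounds do not depend on the length of the words.

**Lemma 3.5** *Assume F1–F2. Almost surely $k_n\to\infty$ and $e_{n,k_n}\to0$. At any resolution $k$ for which $e=e_{n,k}<1/4$,*

$$\sum_{v\text{ complete}}\nu\{v\}\,|g_n(v)-g(v)|\le4\sqrt e,\tag{3.15}$$

$$\sum_{v\text{ complete}}|\hat\mu_n(\Psi I_v)-\mu_k(\Psi I_v)|\le2\alpha_k(\varepsilon)+36\sqrt e/\varepsilon^2 .\tag{3.16}$$

*The bound (3.16), with the same $e$, also holds with 1 in place of $\Psi$.*

**Proof.** For any finite set $F$ of words closed under taking prefixes,

$$D_{n,k}\le|F|+\#\{i\le n:\ V(\infty,W_i)\notin F\}.\tag{3.17}$$

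Thus $D_{n,k}/n\to0$ a.s. for each $k$, and $k_n\to\infty$ by (2.5).

A term of $e_{n,k}$ with $\nu\{v\}=x$ has mean at most $\min(2x,\sqrt{x/n})\le2\sqrt{x\min(x,1/n)}$. Also $1-(1-x)^n\ge\frac12\min(nx,1)$. By the Cauchy–Schwarz inequality,

$$\mathbb E e_{n,k}\le4\sqrt{2\,\mathbb ED_{n,k}/n}.$$

Changing one observation changes $e_{n,k}$ and $D_{n,k}/n$ by at most $4/n$. By the inequality of McDiarmid (1989), each deviates from its mean by more than $x$ with probability at most $2\exp(-nx^2/8)$. By the Borel–Cantelli lemma, both deviations tend to zero a.s., uniformly in $k\le n$. Since $D_{n,k_n}/n\le1/k_n$, we get $e_{n,k_n}\to0$.

Call $u$ irregular if $|\nu_n[u]-\nu[u]|>\sqrt e\,\nu[u]$. Considering minimal irregular words shows that the words with an irregular prefix have $\nu$-mass at most $\sqrt e$. For any other incomplete word $u$,

$$\nu[u]\,|\pi_n(u)-\pi(u)|\le2\sqrt e\,\nu_n\{u\}+|\nu_n\{u\}-\nu\{u\}| .$$

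These bounds sum to at most $3\sqrt e$. Since $|g_n(v)-g(v)|\le\sum_{u\prec v}|\pi_n(u)-\pi(u)|$, we obtain (3.15).

Put $y=\sqrt e/\varepsilon^2$. Let $\mathcal L$ be the set of complete words with $\nu\{v\}>0$, $g(v)\ge\varepsilon$ and $g_n(v)\ge\varepsilon/2$. By (3.15), $\mu_k$ gives $\mathcal L$ mass at least $1-\alpha_k(\varepsilon)-8y$. The part of the sum (3.16) over $\mathcal L$ is at most $2e/\varepsilon+8y\le10y$, both for $\Psi$ and for 1. Hence $\hat\mu_n$ gives $\mathcal L$ mass at least $1-\alpha_k(\varepsilon)-18y$. Both measures have total mass at most one, so the other words contribute at most $2\alpha_k(\varepsilon)+26y$. □

We first examine the weights.

**Theorem 3.1** *(i) Assume F1–F2 and that $G(\cdot|W)$ has no atoms a.s. Then*

$$\int|g_n(V(\infty,w))-p(w)|\,\mu(dw)\to0\quad a.s.$$

*(ii) Let $E=\mathbb R^2$. Let $\tilde p_n$ be any $[0,1]$-valued estimators of the function $p$ such that $\mathbb E\int|\tilde p_n-p|\,d\mu\to0$ for every law as in (i). Then there is a law satisfying F1–F3, with $p\equiv1/2$, for which*

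$$\limsup_n\ \mathbb E\int|\tilde p_n-p|\,d\mu\ \ge\ 1/4 .$$

**Proof.** (i) Here F3 holds. The process $N_t=M_t^p/\bar G(t|W)$ is admissible, and $\mathbb E_vN_{\tau_v}=\mathbb P_v[\delta=1]=c(v)$. By Lemma 3.2 and (3.6),

$$\mathbb E\Big[\delta\log\frac1{g(O)}\Big]\ge\mathbb E\Big[\delta\sum_{u\prec O}\pi(u)\Big]=\mathbb E[c(O);\delta=0]\ \longrightarrow\ \mathbb E\int M_t^p\,\frac{G(dt|W)}{\bar G(t|W)}=\int p\log\frac1p\,d\mu .$$

With $R_k(w)=p(w)/g(V(\infty,w))$, this says that $\liminf_k\int p\log R_k\,d\mu\ge0$. Lemmas 3.3 and 3.4, applied to the empty word, give $\int pR_k\,d\mu=\mu_k(p)\to\mu(p)$. Therefore

$$\int p\,(R_k-1-\log R_k)\,d\mu\to0,$$

and $R_k\to1$ in $\mu$-measure. We conclude by (3.15) and F2.

(ii) In all the laws below $X=2$, $\eta=1$ and $Z(t)=(U,(t-T)_+)$. Here $U$ is uniform on $[0,1]$ with binary digits $U^{(1)},U^{(2)},\dots$, and $0<T<1$. Censoring never occurs after $T$, so an observation is a fixed function of $(U,T\wedge C,\delta)$.

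For an increasing sequence $a=(a_i)$ of positive integers, let $P_a$ be the law under which $T=\sum_i2^{-i}U^{(a_i)}$, and $C$ equals $T$ or $\infty$ according to an independent fair coin. The whole history is a function of $Z(0)$, so all regression processes are constant. Thus F1–F3 hold, with $p\equiv1/2$.

Next define $P_{a,q}$, which depends only on $a_1,\dots,a_q$. Put $\theta=\sum_{i\le q}2^{-i}U^{(a_i)}$. Let $\zeta$ and $\zeta'$ be independent of each other and of $U$, with survival function $\sqrt{1-x}$ on $[0,1]$. Set $T=\theta+2^{-q}\zeta$. Set $C=\theta+2^{-q}\zeta'$ if $\zeta'<\zeta$, and $C=\infty$ otherwise. Then

$$\bar G(t|W)=\big(1-2^q(t\wedge T-\theta)_+\big)^{1/2},\qquad p(W)=\phi_q(T):=\big(1-2^qT+\lfloor2^qT\rfloor\big)^{1/2}.$$

Since $t\wedge T$ is $\mathcal F_t$-measurable, this law is as in (i). Now $\zeta\wedge\zeta'$ is uniform, and $\delta$ is an independent fair coin. So the observations differ from those under $P_a$ only in that the digits of $T\wedge C$ after the $q$th are independent fair bits. This is an instance of the equivalence of Tsiatis (1975).

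Consider the following $[0,1]$-valued function of $n+1$ observations:

$$\ell_{q,n}=\delta_{n+1}\,|\tilde p_n(W_{n+1})-\phi_q(T_{n+1})| .$$

We choose consecutive finite blocks of integers $K_1=\{1\},K_2,\dots$ and sample sizes $n_1<n_2<\cdots$ recursively. Given $K_1,\dots,K_q$, the hypothesis lets us choose $n_q$ so that $\ell_{q,n_q}$ has mean at most $2^{-q}$ under each of the finitely many laws $P_{a,q}$ with $a_i\in K_i$ for $i\le q$. Then take $|K_{q+1}|\ge4^{q+1}2^{n_q+1}$.

Draw the $a_i$ independently and uniformly from the $K_i$, and then draw $N=n_q+1$ observations from $P_a$. Condition on $a_1,\dots,a_q$ and on the $N$ values of $U$. For $i>q$, the vectors formed by the $i$th digits of the $N$ values of $T$ are then independent. The law of the $i$th vector is the empirical law of $|K_i|$ independent uniform points of $\{0,1\}^N$. Its mean total variation distance from the uniform law is at most $(2^N/|K_i|)^{1/2}\le2^{-i}$.

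Summing over $i>q$, the law of the sample given $a_1,\dots,a_q$ is within $2^{-q}$ of its law under $P_{a,q}$. The overall mean of $\ell_{q,n_q}$ is therefore at most $2^{1-q}$, which is summable. Hence for some $a$ the $P_a$-mean of $\ell_{q,n_q}$ tends to zero. Under this $P_a$, the variable $\delta$ is independent of $W$ and $T$ is uniform. It follows that

$$\mathbb E\int|\tilde p_{n_q}-\tfrac12|\,d\mu\ \to\ \int_0^1|\sqrt x-\tfrac12|\,dx=\tfrac14 .\qquad\square$$

In particular the weights (2.3) are inconsistent for some laws satisfying F1–F3. The weighted averages converge nevertheless, and this is our main result.

**Theorem 3.2** *Assume F1–F3, and let $\Psi$ be a bounded Borel functional. Each of the following holds almost surely as $n\to\infty$.*

*(i) $\hat\mu_n(\Psi)\to\mathbb E\Psi(W)$.*

*(ii) $\int|\hat r_n(0|w)-r(z)|\,\mu(dw)\to0$, where $z$ is the initial covariate of $w$.*

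*(iii) $\int|\hat r_n(t|w)-M_t^\Psi(w)|\,\mu(dw)\to0$, for any given $t>0$ outside the countable set where $\mathbb P[M^\Psi_t\ne M^\Psi_{t^-}]>0$.*

*(iv) If F4 also holds, then $\int\sup_{t\ge0}|\hat r_n(t|w)-M_t^\Psi(w)|\,\mu(dw)\to0$.*

**Proof.** Let $k=k_n$ and $e=e_{n,k_n}$. Assertion (i) follows from (3.12) for the empty word, (3.16), and the limits in Lemmas 3.3–3.5. For the regressions, write

$$Q[v]\big(\hat r_n(v)-r_k(v)\big)=\hat r_n(v)\big(Q[v]-\hat\mu_n(I_v)\big)+\big(\hat\mu_n(\Psi I_v)-Q[v]r_k(v)\big).$$

Take absolute values and sum over the antichain of minimal words with $|\hat r_n-r_k|>\lambda$. We use (3.12) and (3.16) for $\Psi$ and for 1, together with $Q[v]\ge\int I_vp\,d\mu$. For $e<1/4$ this gives

$$\lambda\int I\Big(\sup_t|\hat r_n(t|w)-r_k(V(t,w))|>\lambda\Big)p(w)\,\mu(dw)\le6\alpha_k(\varepsilon)+\frac{\beta_k(\Psi)}\varepsilon+\frac{72\sqrt e}{\varepsilon^2}.\tag{3.18}$$

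Let $n\to\infty$ and then $\varepsilon\to0$. By F2, almost surely the supremum in (3.18) tends to zero in $\mu$-measure. It remains to prove (ii)–(iv) with the nonrandom function $r_k(V(t,w))$ in place of $\hat r_n(t|w)$, as $k\to\infty$.

Every individual is observed at time 0. So $r_k(V(0,w))$ is the average of $r$ over the cell containing $z$. These averaging operators are contractions of $L^1$ and converge to the identity on bounded Lipschitz functions, which are dense. This proves (ii).

Write $M=M^\Psi$, and let $\mathcal T=\{t\}$ in case (iii) and $\mathcal T=[0,\infty)$ in case (iv). Take a Lusin set $\Gamma$ with $\mu(\Gamma^c)\le\varepsilon^2$ on which $M$ is continuous at $t$ in case (iii), and on which F4 holds in case (iv). We claim that for each $w\in\Gamma$,

$$\omega_k(w):=\sup\big\{|M_{\tau_v}(w'')-M_s(w)|:\ s\in\mathcal T,\ v=V(s,w),\ w''\in\Gamma\text{ passes through }v\big\}\to0 .$$

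In case (iii), apply Lemma 3.1 with $s_k=t\wedge X(w)$. If $t\le X(w)$, both alternatives give the limit $M_{t^-}(w')=M_t(w)$. If $t>X(w)$, the jump of $w$ at $X(w)$ forces the second alternative and $w'=w$. The limit is again $M_t(w)$.

In case (iv), it suffices to consider times $s_k\le X(w)$ converging to some $t$. Along a subsequence, $(w(s_k),M_{s_k}(w))$ tends to the value or to the left limit of $(w,M(w))$ at $t$. Lemma 3.1 gives the same alternative for $(w_k(t_k),M_{t_k}(w_k))$ and $w'$, and the two limits have the same first coordinate $x$.

Suppose that $t>0$ and $x=w(t^-)$. For each of $w$ and $w'$, either the left limit is taken or the path is continuous at $t$. By F4 both second coordinates equal $M_{t^-}(w)$. Otherwise both limits are values at $t$ and $w'=w$ on $[0,t]$, so the second coordinates agree by F4. This proves the claim.

By (3.8), for almost every $w\in\Gamma\setminus(\Gamma^c)^*$ we have $\sup_{s\in\mathcal T}|r_k(V(s,w))-M_s(w)|\le\omega_k(w)+\varepsilon$. Hence, by (3.7),

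$$\int\sup_{s\in\mathcal T}|r_k(V(s,w))-M_s(w)|\,p(w)\,\mu(dw)\le\int_\Gamma\omega_k\,d\mu+3\varepsilon.\tag{3.19}$$

The function $\omega_k$ is measurable, because there are countably many words and $M$ is right-continuous. Dominated convergence and F2 complete the proof. □

## 4 Concluding remarks

With $\Psi=\psi(X)I(\eta=j)$, Theorem 3.2 gives a strongly consistent estimator of the incident regression function (1.1) for every bounded measurable $\psi$, under F1–F3 and without truncation of time. The functional may also involve the covariate, for example the event that a marker exceeds a given level before failure from cause $j$. Since $\hat\mu_n$ is a positive measure, part (i) applied to countably many brackets gives a Glivenko–Cantelli theorem.

**Corollary 4.1** *Under F1–F3, $\sup_{\Psi\in\mathcal C}|\hat\mu_n(\Psi)-\mu(\Psi)|\to0$ a.s. for every uniformly bounded class $\mathcal C$ with finite $L^1(\mu)$ bracketing numbers. In particular,*

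$$\max_{1\le j\le m}\ \sup_{t\ge0}\big|\hat\mu_n(X\le t,\eta=j)-\mathbb P[X\le t,\eta=j]\big|\to0\quad a.s.$$

Every countable $\mathcal{VC}$-class of sets has finite bracketing numbers under every probability measure (Adams and Nobel, 2012), so the corollary applies to all such classes of histories.

Under F4 and a lower bound on $p$, the convergence is also uniform over the censoring mechanism, which may then change arbitrarily with $n$.

**Corollary 4.2** *Fix $\mu$, a bounded Borel $\Psi$ satisfying F4, and $\gamma>0$. With the supremum taken over all censoring mechanisms satisfying F1 and $p\ge\gamma$,*

$$\sup_G\ \mathbb E\int\sup_{t\ge0}|\hat r_n(t|w)-M^\Psi_t(w)|\,\mu(dw)\to0 .$$

**Proof.** Inequalities (3.18) and (3.19) do not use F3. Neither $\Gamma$ nor $\omega_k$ depends on $G$. So (3.19) shows that $\int\sup_t|r_k(V(t,w))-M_t^\Psi(w)|\,\mu(dw)\to0$ uniformly in $G$. By (3.6), identity (3.10) holds with $H=M^\Psi_C$, so this integral also bounds $\beta_k(\Psi)$. By (3.13), $\alpha_k(\varepsilon)\le2/(\gamma\log(1/\varepsilon))$.

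The right side of (3.17) does not involve $G$, and the concentration bounds of Lemma 3.5 are distribution-free. Hence $k_n\to\infty$ and $e_{n,k_n}\to0$ in probability, uniformly in $G$. We conclude by (3.18). □

Assumption F3 cannot be omitted from Theorem 3.2. Let the covariate be constant in time and equal to a uniform variable $U$ on $(0,1)$, and use the cells $[i/k,(i+1)/k)$. Let the failure time be $U$ or 2, and the censoring time $U$ or $\infty$, according to two independent fair coins. Then $g=3/4$ on all complete words. By Lemma 3.5, $\hat\mu_n(X<2)\to2/3$, whereas the true value is $1/2$.

Our results are limited to bounded functionals and give no rate. By the result of Robins and Ritov (1997), no rate can hold uniformly over the whole model. For rough covariates the resolution $k_n$ grows very slowly, so a model for the censoring or for the prognosis remains useful at realistic sample sizes. Under F1–F3 such a model is not needed for consistency.
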